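# When Sparse Fibers Force Block Sparsity: Sharp Thresholds for Generic Kronecker Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every fiber (mode-$n$ vector) of a multiway block-sparse array is sparse. We ask when the converse holds. Consider an $I\times\cdots\times I$ array of order $N\ge2$ whose fibers are exactly $S$-sparse in jointly generic $I\times M$ dictionaries, such as independent gaussian ones, with $2S\le I\le M$. Different fibers may use different atoms. For $S\ge3$, we prove that all such arrays are $(S,\dots,S)$-block sparse if and only if $I\ge S^2$. Under the much weaker condition $(I-S)^2>I(S-1)$, the fibers must still share their atoms, and we bound the size of the block independently of $M$. For $M>I$, this condition is also necessary to exclude an atom used by a single fiber. Consequently, for fixed $N$ and sufficiently many atoms, the worst-case number of atoms used jumps from order $I$ to order $I^N$ at $S/I=(3-\sqrt5)/2$. For many modes and large $I$, a block smaller than the array is guaranteed up to $S/I\sim(\ln N)/N$ and no further. For matrices, we show that at least one mode shares its atoms up to the sharp ratio $S/I=\sqrt2-1$, and we determine the largest possible rank asymptotically.

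## 1 Introduction

Multidimensional signals are often represented over a Kronecker product of dictionaries, one for each mode (Jokar & Mehrmann, 2009; Duarte & Baraniuk, 2012). Caiafa and Cichocki (2013) introduced *multiway block sparsity*, in which the nonzero coefficients lie in a small Cartesian product of index sets. This model underlies their N-BOMP algorithm, as well as later work on recovery (Lu, Wang, Gao, Chen, & Poor, 2024; He & Joseph, 2024) and on dictionary learning (Shakeri, Bajwa, & Sarwate, 2018). In these works the block is an assumption.

Proposition 3 of Caiafa and Cichocki (2013) shows that the fibers of a block-sparse array are sparse. They remark that the converse fails in general, because different fibers may select different atoms. But the fibers of one mode are not free to choose, since together they must produce sparse fibers in every other mode. This raises a question: *if each fiber is sparse on its own, how many different atoms can the fibers use?*

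For arbitrary dictionaries there is no useful answer. Let $\mathbf F$ be an orthogonal matrix, and take $\mathbf D_1=\mathbf F$, $\mathbf D_2=\mathbf F^T$, and the signal $\mathbf Y=\mathbf F$. Each row and column of $\mathbf Y$ is a single atom, yet all atoms are used. So no coherence or restricted isometry condition on the individual dictionaries can help.

We show that dictionaries with no algebraic relations, such as those produced by independent gaussian sensing matrices, behave very differently. For them, block sparsity is a consequence of the sparsity of the fibers, even for arrays constructed with full knowledge of the dictionaries. Table 1 summarizes the answer.

**Table 1: Largest Number of Atoms Used in One Mode.**

| Sparsity of the fibers | Number of atoms | Theorems |
|---|---|---|
| $3\le S\le\sqrt I$ | $S$ | 2 |
| $0<\sigma<(3-\sqrt5)/2$ | $\Theta(I)$ | 1, 3 |
| $(3-\sqrt5)/2<\sigma\le1/2$ | $\Theta(I^N)$ | 4 |

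*Note: The dictionaries are jointly generic. In the last two rows, $N$ is fixed, $I\to\infty$, $S/I\to\sigma$, and $M\ge I^N$.*

We know of no earlier converse of this kind. The closest results are of three types.

- Tropp (2010) showed that a generic sparse signal in an incoherent dictionary has no comparably sparse representation over disjoint atoms. That result compares two representations of one vector. Mode-by-mode decoders (Friedland, Li, & Schonfeld, 2014) treat many vectors but start from a sparse core.
- The bivariate test of Polishchuk and Spielman (1994) derives global structure from rows and columns. There the subspace that should contain the fibers is given in advance, whereas here its existence is the conclusion.
- For matrices, our hypothesis is a linear dependence among tensor products of generic vectors. Such dependences are studied through bipartite rigidity and maximally recoverable codes (Kalai, Nevo, & Novik, 2016; Holzbaur, Puchinger, Yaakobi, & Wachter-Zeh, 2021; Brakensiek, Dhar, Gao, Gopi, & Larson, 2024). The known combinatorial descriptions concern small dimension or codimension, and they do not cover our setting.

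Section 2 fixes the notation. Section 3 proves that fibers share their atoms, and section 4 derives the exact converse. Section 5 shows that the thresholds are sharp. Section 6 gives two further thresholds for matrices, and section 7 concludes.

## 2 Notation and Preliminaries

We write $[k]=\{1,\dots,k\}$, $\circ$ for the outer product, and $\mathbf e_l$ for the canonical vectors. A mode-$n$ *fiber* of $\underline{\mathbf Y}\in\mathbb R^{I\times\cdots\times I}$ is obtained by fixing all indices except the $n$th. The columns of $\mathbf D_n\in\mathbb R^{I\times M}$ are its *atoms*, and $\mathbf d_a$ denotes atom $a$ of $\mathbf D_1$. Unless stated otherwise, $N\ge2$, $2\le 2S\le I\le M$, and the dictionaries are generic in the following sense.

### 2.1 Generic Dictionaries

**Definition 1** (generic dictionaries). *The matrices $\mathbf D_1,\dots,\mathbf D_N$ are (jointly) generic if all their entries together are algebraically independent over $\mathbb Q$.*

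This holds with probability one whenever the entries have a joint density. An example is $\mathbf D_n=\boldsymbol\Phi_n\mathbf W_n$, with independent gaussian $\boldsymbol\Phi_n$ and fixed invertible $\mathbf W_n$. Normalizing the atoms afterward changes none of our statements.

A subspace is *defined over* a field $\mathbb F\subset\mathbb R$ if it has a basis with entries in $\mathbb F$. This property is preserved by sums, intersections, orthogonal complements, and images and preimages under matrices over $\mathbb F$. We use three elementary facts.

- **(G1)** Every square submatrix of $\mathbf D_n$ is nonsingular. Hence any $I$ atoms are independent. For $t\le I$, a nonzero combination of $t$ atoms has at most $t-1$ zeros, and a combination of $t$ given atoms can take prescribed values at any $t$ positions.
- **(G2)** If a subspace defined over $\mathbb F$ contains a vector whose entries are algebraically independent over $\mathbb F$, it is the whole space. Otherwise a nonzero normal vector over $\mathbb F$ would give a relation among those entries.
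- **(G3)** A matrix of polynomials over $\mathbb F$ attains its maximal rank at every point whose coordinates are algebraically independent over $\mathbb F$. This follows by considering its minors.

### 2.2 Fiber Sparsity and Block Sparsity

An array is *$(S_1,\dots,S_N)$-block sparse* if it equals $\underline{\mathbf X}\times_1\mathbf D_1\cdots\times_N\mathbf D_N$ for a core $\underline{\mathbf X}$ supported in $\mathcal I_1\times\cdots\times\mathcal I_N$, with $|\mathcal I_n|\le S_n$.

**Definition 2** (fiber sparsity). *An array is $S$-fiber sparse if, for every $n$, each mode-$n$ fiber is a combination of at most $S$ atoms of $\mathbf D_n$.*

These representations are unique, by (G1) and $2S\le I$. A fiber *uses* an atom if the corresponding coefficient is nonzero. Let $\mathcal A_n$ be the set of atoms used by at least one mode-$n$ fiber, and put $T_n=|\mathcal A_n|$.

**Proposition 1** (the used atoms form a block). *An $S$-fiber sparse array is block sparse with index sets $\mathcal A_1,\dots,\mathcal A_N$. Every block-sparse representation of it satisfies $|\mathcal I_n|\ge\min\{T_n,I-S+1\}$.*

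**Proof.** Let $\mathbf P_n$ be the orthogonal projector onto the span of the atoms in $\mathcal A_n$. Then $\underline{\mathbf Y}\times_n\mathbf P_n=\underline{\mathbf Y}$ for each $n$, so $\underline{\mathbf Y}=\underline{\mathbf Y}\times_1\mathbf P_1\cdots\times_N\mathbf P_N$. This proves the first claim.

If $|\mathcal I_n|\le I-S$, each mode-$n$ fiber has an $S$-sparse representation and a representation over $\mathcal I_n$, which together involve at most $I$ atoms. They coincide by (G1), so $\mathcal A_n\subset\mathcal I_n$. ∎

## 3 Sharing of Atoms Between Fibers

A matrix is $S$-fiber sparse precisely when

$$\mathbf Y=\mathbf D_1\mathbf U=\mathbf V\mathbf D_2^T,\tag{3.1}$$

where each column of $\mathbf U$ and each row of $\mathbf V$ has at most $S$ nonzero entries. Row $a$ of $\mathbf U$ records which columns of $\mathbf Y$ use atom $a$. We show that such a row cannot have many zeros unless it vanishes.

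The idea is to impose the columns one at a time. A column can introduce a new atom only if the previous columns have left it great freedom. As long as such freedom remains, each column consumes many of the available parameters.

**Lemma 1** (zeros of a coefficient row). *Let $\mathbf D_1\in\mathbb R^{I_1\times M}$ and $\mathbf D_2\in\mathbb R^{I_2\times M}$ be generic, with $2S\le I_1$ and $S\le M$. Suppose that equation 3.1 holds with such sparse $\mathbf U$ and $\mathbf V$. If a nonzero row of $\mathbf U$ has $k$ zeros, then*

$$k\,(I_1-2S+1)\le(S-1)(I_1-S+1).\tag{3.2}$$

**Proof.** The claim is obvious for $k<S$, so let $k\ge S$. Call the row $a$, and order the columns so that $u_{a1}=\dots=u_{ak}=0\ne u_{a,k+1}$.

Let $\mathbf r_j\in\mathbb R^M$ be row $j$ of $\mathbf D_2$. Let $E_j$ be the span of the atoms in the support of column $j$ of $\mathbf U$, so that $\dim E_j\le S$. For each $i$, fix a set $B_i$ of exactly $S$ indices containing the support of row $i$ of $\mathbf V$. Define

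$$\mathcal V_t=\{\mathbf V'\in\mathbb R^{I_1\times M}:\ \operatorname{supp}\mathbf V'(i,:)\subset B_i\text{ for all }i,\ \ \mathbf V'\mathbf r_j\in E_j\text{ for }j\le t\}.$$

These subspaces decrease with $t$, and all of them contain $\mathbf V$. We write $\mathcal V_t\mathbf r=\{\mathbf V'\mathbf r:\mathbf V'\in\mathcal V_t\}$.

*The first $S$ columns.* Each matrix $\mathbf D_2([S],B_i)$ is nonsingular. Hence $\mathbf V'\mapsto(\mathbf V'\mathbf r_1,\dots,\mathbf V'\mathbf r_S)$ maps $\mathcal V_S$ injectively into $E_1\times\dots\times E_S$, and

$$\dim\mathcal V_S\le S^2.\tag{3.3}$$

*The column that introduces atom $a$.* Let $E'$ be the span of the atoms other than $\mathbf d_a$ in the support of column $k+1$ of $\mathbf U$. The definition of $\mathcal V_k$ does not involve $\mathbf d_a$. Therefore $\mathcal V_k\mathbf r_{k+1}+E'$ is defined over the field generated by all dictionary entries outside $\mathbf d_a$.

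This subspace contains $\mathbf d_a$, because $\mathbf V\mathbf r_{k+1}-u_{a,k+1}\mathbf d_a\in E'$. By (G2), it equals $\mathbb R^{I_1}$. Since $\dim E'\le S-1$,

$$\dim\mathcal V_k\ge\dim\mathcal V_k\mathbf r_{k+1}\ge I_1-S+1.\tag{3.4}$$

*The columns in between.* Let $S\le t<k$. The space $\mathcal V_t$ is defined over the field generated by $\mathbf D_1,\mathbf r_1,\dots,\mathbf r_t$. By (G3), the dimension of $\mathcal V_t\mathbf r$ is largest at $\mathbf r=\mathbf r_{t+1}$. Thus

$$\dim\mathcal V_t\mathbf r_{t+1}\ge\dim\mathcal V_t\mathbf r_{k+1}\ge\dim\mathcal V_k\mathbf r_{k+1}\ge I_1-S+1.$$

Now $\mathcal V_{t+1}$ is the kernel of the map $\mathcal V_t\to\mathbb R^{I_1}/E_{t+1}$ that sends $\mathbf V'$ to the class of $\mathbf V'\mathbf r_{t+1}$. It follows that

$$\dim\mathcal V_t-\dim\mathcal V_{t+1}\ge I_1-2S+1.\tag{3.5}$$

Summing inequality 3.5 over $t$ and using 3.3 and 3.4, we obtain

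$$S^2\ge(k-S)(I_1-2S+1)+I_1-S+1.$$

This rearranges to inequality 3.2. ∎

For $N$-way arrays, put

$$z=\left\lfloor\frac{(S-1)(I-S+1)}{I-2S+1}\right\rfloor .\tag{3.6}$$

The identity

$$(I-1)(I-2S+1)-(S-1)(I-S+1)=(I-S)^2-I(S-1)\tag{3.7}$$

shows that $z\le I-2$ exactly when

$$(I-S)^2>I(S-1).\tag{3.8}$$

**Theorem 1** (fiber sparsity implies block sparsity). *Assume condition 3.8, and let $\underline{\mathbf Y}$ be $S$-fiber sparse. Every atom in $\mathcal A_n$ is used by at least $(I-z)^{N-1}$ mode-$n$ fibers. Consequently, $\underline{\mathbf Y}$ is $(T_1,\dots,T_N)$-block sparse with*

$$T_n\le S\,(1-z/I)^{1-N},\qquad n=1,\dots,N.\tag{3.9}$$

**Proof.** By symmetry, take $n=1$. For $a\in\mathcal A_1$, let $\underline{\mathbf U}_a$ be the nonzero array of order $N-1$ that lists the coefficient of $\mathbf d_a$ in each mode-1 fiber.

A fiber of $\underline{\mathbf U}_a$ is row $a$ of the matrix $\mathbf U$ for a two-dimensional section of $\underline{\mathbf Y}$. That section is $S$-fiber sparse for a generic pair of dictionaries. By lemma 1, every fiber of $\underline{\mathbf U}_a$ either vanishes or has at most $z$ zeros.

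A nonzero array of order $q$ with this property has at least $(I-z)^q$ nonzero entries. Indeed, consider the fiber through a nonzero entry in the last direction. It shows that at least $I-z$ of the slices with fixed last index are nonzero. Each slice inherits the property, so induction on $q$ applies.

Each of the $I^{N-1}$ mode-1 fibers uses at most $S$ atoms. Hence $T_1(I-z)^{N-1}\le SI^{N-1}$, and proposition 1 completes the proof. ∎

For example, if $N=2$ and $S\le I/3$, then $z<I-S$, so $T_1,T_2<I$ however large $M$ is.

The theorem also shows that few fibers reveal the whole block. Put $p=(1-z/I)^{N-1}$. By a union bound, $\lceil p^{-1}\ln(S/(p\epsilon))\rceil$ independent uniformly chosen mode-$n$ fibers use all of $\mathcal A_n$ with probability at least $1-\epsilon$.

In imaging, two modes often have the same dictionary. This costs little.

**Corollary 1** (repeated dictionaries). *Let $I\ge5S$. Suppose that some of the $\mathbf D_n$ coincide and that the distinct ones are jointly generic. Then theorem 1 holds with $z$ replaced by $S+S^2/(I-4S)$.*

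**Proof.** Only sections with $\mathbf D_1=\mathbf D_2$ need attention. Suppose that a nonzero row of $\mathbf U$ has at least $k$ zeros, where $k\le2S$. Keep $k$ columns where it vanishes and one where it does not. Keep only the $I-k-1$ rows of $\mathbf Y$ whose indices differ from those of the retained columns.

The two restricted dictionaries consist of disjoint sets of rows of $\mathbf D_1$, so they are jointly generic. Lemma 1 gives

$$k(I-k-2S)\le(S-1)(I-k-S).$$

This fails for $k=2S$, because $2(I-4S)\ge I-3S$. Hence the row has fewer than $2S$ zeros. Taking $k$ to be their exact number yields $k\le S+S^2/(I-4S)$. The rest of the proof of theorem 1 is unchanged. ∎

## 4 The Exact Converse

We now determine when the block need not be enlarged at all. The answer depends on neither $N$ nor $M$.

**Theorem 2** (exact converse). *Let $S\ge3$. Every $S$-fiber sparse array is $(S,\dots,S)$-block sparse if and only if $I\ge S^2$.*

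**Proof.** *Necessity.* Suppose that $I\le(S+1)(S-1)$. Cover $[I]$ by sets $Z_1,\dots,Z_{S+1}$ of at most $S-1$ elements each. Let $\mathbf v_a\neq\mathbf 0$ be a combination of the first $S$ atoms of $\mathbf D_2$ that vanishes on $Z_a$.

The matrix $\sum_{a\le S+1}\mathbf d_a\mathbf v_a^T$ is $S$-fiber sparse, because each column omits one of the $S+1$ atoms. Its outer product with one atom from each remaining mode is $S$-fiber sparse and has $T_1=S+1$. By proposition 1, it is not $(S,\dots,S)$-block sparse.

*Sufficiency for $N=2$.* Let $I\ge S^2$. We have

$$(S+1)(I-2S+1)-(S-1)(I-S+1)=2I-S^2-3S+2>0,$$

so $z\le S$. Theorem 1 gives $T_n\le IS/(I-S)\le S^2/(S-1)<S+2$.

Write $\mathbf Y=\mathbf A\mathbf X\mathbf B^T$, with $\mathbf A=\mathbf D_1(:,\mathcal A_1)$ and $\mathbf B=\mathbf D_2(:,\mathcal A_2)$. Both matrices have full column rank. Thus $\mathbf X\mathbf B^T$ consists of the nonzero rows of $\mathbf U$, and $\mathbf A\mathbf X$ consists of the nonzero columns of $\mathbf V$. In particular, $\mathbf X$ has no zero row or column.

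Suppose that $T_1=S+1$. Then every column of $\mathbf X\mathbf B^T$ contains a zero. If $T_2\le S$, each of its $S+1$ rows has at most $S-1$ zeros by (G1). This gives $I\le S^2-1$, a contradiction.

If $T_2=S+1$, every row of $\mathbf A\mathbf X$ also contains a zero. Choosing one zero in each column of $\mathbf X\mathbf B^T$ and in each row of $\mathbf A\mathbf X$ gives $2I$ linear equations satisfied by $\mathbf X$. Each says that a specified row or column of the unknown matrix is orthogonal to a row of $\mathbf B$ or $\mathbf A$, and that row occurs in no other equation.

Impose the equations one at a time. The current solution space contains $\mathbf X$, so the specified row or column ranges over a nonzero subspace. This subspace is defined over the field generated by the rows of $\mathbf A$ and $\mathbf B$ used earlier. By (G2), the new row is not orthogonal to it. Every equation therefore lowers the dimension, and $2I\le(S+1)^2-1$. This contradicts $I\ge S^2$ and $S\ge3$.

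Hence $T_1\le S$, and symmetrically $T_2\le S$.

*Sufficiency for general $N$.* Every two-dimensional section is now $(S,S)$-block sparse. By (G1), each fiber of each coefficient array $\underline{\mathbf U}_a$ either vanishes or has at most $S-1$ zeros.

Suppose that $S+1$ of these arrays are nonzero. Each has at most $S-1$ vanishing slices with fixed last index. Since $(S+1)(S-1)<I$, some value of the last index gives a nonzero slice in all of them. Repeating the argument on those slices, we reach a position where all $S+1$ arrays are nonzero. The corresponding mode-1 fiber uses $S+1$ atoms, which is impossible. Thus $T_1\le S$, and the other modes are symmetric. ∎

## 5 Optimality of the Bounds

### 5.1 Growth with the Number of Modes

The exponential factor in bound 3.9 is unavoidable.

**Theorem 3** (large blocks). *Let $1\le T\le M$ be an integer such that*

$$T\left(1-\frac{S-1}{I}\right)^{N-1}\le S-\sqrt{2NS\ln I}.$$

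*There is an $S$-fiber sparse array with $T_1=T$, all of whose block-sparse representations satisfy $|\mathcal I_1|\ge\min\{T,I\}$.*

**Proof.** For $a\in[T]$ and $n\ge2$, choose independent uniformly random $(S-1)$-element sets $Z_{an}\subset[I]$. Let $\mathbf v_{an}\ne\mathbf 0$ be a combination of the first $S$ atoms of $\mathbf D_n$ that vanishes on $Z_{an}$. By (G1), it has no other zeros. For nonzero scalars $c_a$, put

$$\underline{\mathbf Y}=\sum_{a=1}^T c_a\,\mathbf d_a\circ\mathbf v_{a2}\circ\cdots\circ\mathbf v_{aN}.$$

The fibers in modes $n\ge2$ are $S$-sparse. The number of terms present in a given mode-1 fiber is binomial, with mean $\mu\le S-t$, where $t=\sqrt{2NS\ln I}$. By Bernstein's inequality, it exceeds $S$ with probability at most

$$\exp\left(-\frac{t^2}{2\mu+2t/3}\right)\le I^{-N}.$$

There are only $I^{N-1}$ such fibers. Hence some choice of the sets makes $\underline{\mathbf Y}$ $S$-fiber sparse, with $T_1=T$.

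If $|\mathcal I_1|<\min\{T,I\}$, some $\mathbf d_a$ with $a\le T$ lies outside the span of the atoms in $\mathcal I_1$. The vectors $(c_a)$ for which all mode-1 fibers lie in that span therefore form a proper subspace. Choose $(c_a)$ outside these finitely many subspaces and outside the coordinate hyperplanes. ∎

### 5.2 The Threshold for Sharing

Once condition 3.8 fails, some fibers can choose their atoms freely.

**Theorem 4** (fibers with prescribed atoms). *Let $M>I$, and let $1\le m\le S$ satisfy*

$$(I-m)(I-2S+1)\le(S-m)(I-S+1).\tag{5.1}$$

*Put $\alpha=I-S+1$. For each $x\in[m]^{N-1}$, choose any $S$-element set $F_x\subset[M]\setminus[\alpha]$. There is an $S$-fiber sparse array whose mode-1 fiber at $x$ uses exactly $F_x$, and whose other mode-1 fibers use only atoms in $[\alpha]$.*

**Proof.** Going cyclically through $[\alpha]$, assign $\alpha-S=I-2S+1$ distinct atoms to each position $j\in\{m+1,\dots,I\}$. Let $Z_a$ be the set of positions to which atom $a$ is assigned. The sizes of these sets differ by at most one, so inequality 5.1 gives $|Z_a|\le S-m$.

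For $n\ge2$, $a\le\alpha$, and $l\le m$, use (G1) to choose a combination $\mathbf v^{(n)}_{al}$ of the first $S$ atoms of $\mathbf D_n$ that vanishes on $Z_a$ and agrees with $\mathbf e_l$ on $[m]$.

The $I+1$ atoms in $[\alpha]\cup F_x$ satisfy a linear relation, and by (G1) all its coefficients are nonzero. Hence some vector $\sum_{a\le\alpha}c_{ax}\mathbf d_a$ is also a combination of the atoms in $F_x$ with nonzero coefficients. Writing $x=(x_2,\dots,x_N)$, define

$$\underline{\mathbf Y}=\sum_{x\in[m]^{N-1}}\ \sum_{a=1}^{\alpha}c_{ax}\,\mathbf d_a\circ\mathbf v^{(2)}_{ax_2}\circ\cdots\circ\mathbf v^{(N)}_{ax_N}.$$

The fibers in modes $n\ge2$ are $S$-sparse. The mode-1 fiber at $x\in[m]^{N-1}$ equals $\sum_ac_{ax}\mathbf d_a$, so it uses exactly $F_x$. Every other mode-1 fiber has an index $j>m$. The $\alpha-S$ atoms assigned to $j$ are absent from it, which leaves at most $S$ atoms of $[\alpha]$. ∎

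By identity 3.7, inequality 5.1 with $m=1$ is exactly the negation of condition 3.8. Theorems 1 and 4 thus give an exact criterion for every $N\ge2$ and $M>I$: *some $S$-fiber sparse array has an atom used by exactly one fiber if and only if $(I-S)^2\le I(S-1)$.*

**Corollary 2** (phase transition). *Fix $N$, and let $I\to\infty$ with $S/I\to\sigma$ and $M\ge I^N$. Let $T^*$ be the largest value of $T_1$ over all $S$-fiber sparse arrays. Put $\sigma_*=(3-\sqrt5)/2$.*

*(a) If $0<\sigma<\sigma_*$, then, with $\zeta=\sigma(1-\sigma)/(1-2\sigma)<1$,*

$$\frac{\sigma}{(1-\sigma)^{N-1}}-o(1)\le\frac{T^*}{I}\le\frac{\sigma}{(1-\zeta)^{N-1}}+o(1).\tag{5.2}$$

*(b) If $\sigma_*<\sigma\le1/2$, then $T^*=\Theta(I^N)$.*

**Proof.** Part (a) follows from theorems 1 and 3, since $z/I\to\zeta$.

In part (b), we have $1-2\sigma<\sigma(1-\sigma)$. Thus inequality 5.1 holds for $m=\lfloor\epsilon I\rfloor$ with a small fixed $\epsilon>0$ and all large $I$. Disjoint sets $F_x$ give $T^*\ge Sm^{N-1}$, and trivially $T^*\le SI^{N-1}$. ∎

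Since $\zeta=\sigma+O(\sigma^2)$, the two bounds in 5.2 are asymptotically equal when $N\sigma^2\to0$. This locates the range in which the block is smaller than the array.

**Corollary 3** (many modes). *Fix $c>0$. Let $N$ be sufficiently large in terms of $c$, let $I$ be sufficiently large in terms of $N$ and $c$, and put $S=\lfloor cI(\ln N)/N\rfloor$. If $c<1$, every $S$-fiber sparse array is block sparse with all $T_n<I$. If $c>1$, some $S$-fiber sparse array has no block-sparse representation with $|\mathcal I_1|<I$.*

**Proof.** For $\sigma=c(\ln N)/N$, both fractions in 5.2 equal $(c+o(1))N^{c-1}\ln N$ as $N\to\infty$. For $c<1$, apply theorem 1. For $c>1$, apply theorem 3 with $T=I$. Neither step requires more than $M\ge I$. ∎

## 6 Two Further Thresholds for Matrices

The arrays of theorem 4 use many atoms in one mode and only $S$ in the others. For matrices, a failure of sharing in both modes requires a strictly larger sparsity ratio, and low rank survives longer still.

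We need two lemmas. The first uses a standard perturbation argument for maps of maximal rank (compare Flanders, 1962, and Schofield, 1992).

**Lemma 2** (dimension count). *Let $\mathbf D_1\in\mathbb R^{I_1\times M}$ and $\mathbf D_2\in\mathbb R^{I_2\times M}$ be generic. Prescribe a support of at most $S$ elements for each column of $\mathbf U\in\mathbb R^{M\times I_2}$ and each row of $\mathbf V\in\mathbb R^{I_1\times M}$. On the space of such pairs, let $L(\mathbf U,\mathbf V)=\mathbf D_1\mathbf U-\mathbf V\mathbf D_2^T$. Let $P$ be spanned by the columns of $\mathbf V$, and $Q$ by the rows of $\mathbf U$, over all pairs in $\ker L$. Then*

$$I_1I_2-(I_1-\dim P)(I_2-\dim Q)\le S(I_1+I_2)-\dim\ker L.$$

**Proof.** Let $L'(\mathbf U,\mathbf V)=\mathbf D_1'\mathbf U-\mathbf V\mathbf D_2'^T$, where $\mathbf D_1'$ and $\mathbf D_2'$ are arbitrary. We claim that $L'(\ker L)\subset\operatorname{im}L$.

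Otherwise, take $\xi\in\ker L$ with $L'\xi\notin\operatorname{im}L$, and take $\xi_1,\dots,\xi_r$ whose images form a basis of $\operatorname{im}L$. For small $\epsilon\ne0$, the vectors $(L+\epsilon L')\xi_i$ and $(L+\epsilon L')\xi/\epsilon=L'\xi$ are independent. Then $L+\epsilon L'$ has larger rank than $L$, contrary to (G3).

Varying $\mathbf D_1'$ and $\mathbf D_2'$ shows that $\operatorname{im}L$ contains $\mathbb R^{I_1}\otimes Q+P\otimes\mathbb R^{I_2}$. The dimension of this space is the left side of the inequality, and the rank of $L$ is at most the right side. ∎

**Lemma 3** (triangular interpolation). *Let $\alpha\le I$, $\mathbf A=\mathbf D_1(:,[\alpha])$, and $\mathbf B=\mathbf D_2(:,[\alpha])$. For each $a\le\alpha$, prescribe at most $a$ entries in row $a$ of $\mathbf X\mathbf B^T$ and at most $a-1$ entries in column $a$ of $\mathbf A\mathbf X$. Some $\mathbf X\in\mathbb R^{\alpha\times\alpha}$ meets all these prescriptions.*

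**Proof.** For $a=\alpha,\alpha-1,\dots,1$, first choose $x_{a1},\dots,x_{aa}$ to meet the conditions on row $a$. Then choose $x_{1a},\dots,x_{a-1,a}$ to meet those on column $a$. At each step the other relevant entries have already been fixed, and the system is solvable by (G1). ∎

**Theorem 5** (sharing in at least one mode). *Let $N=2$.*

*(a) If $S<(\sqrt2-1)I$, every $S$-fiber sparse matrix satisfies*

$$\min\{T_1,T_2\}\le\frac{IS}{I-(1+\sqrt2)S}.$$

*(b) Let $1\le m\le S/2$ and $M\ge I-S+m+m(S-m)$, and suppose that*

$$(I-m)(I-2S+m)\le\binom{I-S}{2}.\tag{6.1}$$

*There is an $S$-fiber sparse matrix with $T_1,T_2\ge m(S-m)$, all of whose block-sparse representations satisfy $|\mathcal I_1|,|\mathcal I_2|\ge I$.*

If $S/I\to\sigma>\sqrt2-1$, inequality 6.1 holds for large $I$ with $m$ proportional to $I$. Thus, given enough atoms, the worst-case value of $\min\{T_1,T_2\}$ jumps from order $I$ to order $I^2$ at $\sigma=\sqrt2-1$.

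**Proof.** (a) We may assume $\mathbf Y\neq\mathbf 0$. Choose used atoms $a\in\mathcal A_1$ and $b\in\mathcal A_2$, each used as rarely as possible. Let $Z_1$ be the set of columns that do not use $a$, and $Z_2$ the set of rows that do not use $b$. Put $k_n=|Z_n|$, and suppose that $k_1,k_2\ge S$.

Apply lemma 2 to the submatrix $\mathbf Y(Z_2,Z_1)$, with the dictionaries $\mathbf D_1(Z_2,:)$ and $\mathbf D_2(Z_1,:)$ and the supports inherited from $\mathbf U$ and $\mathbf V$. The map $L$ does not involve atom $a$, so $P$ is defined over the field generated by the other dictionary entries.

Take a column $j\notin Z_1$. Its restriction $\mathbf Y(Z_2,j)$ is a combination of the columns of $\mathbf V(Z_2,:)$, so it belongs to $P$. Hence $\mathbf d_a(Z_2)$ lies in the sum of $P$ and the span of at most $S-1$ other restricted atoms. By (G2), $\dim P\ge k_2-S+1$. Symmetrically, $\dim Q\ge k_1-S+1$.

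Lemma 2 now gives $k_1k_2-(S-1)^2\le S(k_1+k_2)$, and therefore

$$(k_1-S)(k_2-S)<2S^2.$$

So $\min\{k_1,k_2\}<(1+\sqrt2)S$, which is also true if some $k_n<S$. In one of the modes, every used atom is therefore used by more than $I-(1+\sqrt2)S$ fibers. There are at most $IS$ uses in that mode, which proves the bound.

(b) The construction adds terms $\mathbf e_l\mathbf e_l^T$, which are dense in both dictionaries, and makes them sparse by a block-sparse correction. It is related to the dependences between two intersecting product subspaces found by Kalai et al. (2016) and Holzbaur et al. (2021).

Put $\alpha=I-S+m$, and take $\mathbf A,\mathbf B$ as in lemma 3. Choose disjoint sets $F_1,\dots,F_m\subset[M]\setminus[\alpha]$ of size $S-m$. In each dictionary, the atoms in $[\alpha]\cup F_l$ form a basis. By (G1), $\mathbf e_l$ has no zero coordinate in that basis. Thus there are vectors $\mathbf f_l,\mathbf g_l$ such that $\mathbf e_l+\mathbf A\mathbf f_l$ and $\mathbf e_l+\mathbf B\mathbf g_l$ use exactly $F_l$, in $\mathbf D_1$ and $\mathbf D_2$ respectively.

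Going cyclically through $\{m+1,\dots,I\}$, choose sets $J_a$ of size $a-1-m$ for $m<a\le\alpha$. Their sizes sum to $\binom{I-S}2$. By inequality 6.1, each position $j>m$ lies in at least $\alpha-S$ of them. Lemma 3 provides $\mathbf X$ such that, for every $m<a\le\alpha$,

$$(\mathbf X\mathbf B^T)_{al}=\mathbf f_l(a),\qquad(\mathbf A\mathbf X)_{la}=\mathbf g_l(a)\qquad(l\le m),$$

$$(\mathbf X\mathbf B^T)_{aj}=(\mathbf A\mathbf X)_{ja}=0\qquad(j\in J_a).$$

Define

$$\mathbf Y=\mathbf A\mathbf X\mathbf B^T+\sum_{l\le m}\mathbf e_l\mathbf e_l^T.$$

A column $j>m$ uses at most $S$ atoms of $[\alpha]$. A column $l\le m$ is $\mathbf e_l+\mathbf A\mathbf f_l$ plus a combination of the first $m$ atoms, so it is $S$-sparse and uses all of $F_l$. The rows are symmetric. Hence $\mathbf Y$ is $S$-fiber sparse, with $T_1,T_2\ge m(S-m)$.

Finally, suppose that the columns of $\mathbf Y$ lie in the span of $I-1$ atoms, and let $\mathbf w\ne\mathbf 0$ be normal to that span. Then

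$$\mathbf B\mathbf X^T\mathbf A^T\mathbf w=-\sum_{l\le m}w_l\mathbf e_l.$$

By (G1), the left side either vanishes or has at least $I-\alpha+1>m$ nonzero entries. It must therefore vanish, and $w_1=0$. But then $\mathbf w$ is orthogonal to $\mathbf e_1$ and to $I-1$ atoms, which together form a basis by (G1). This contradiction gives $|\mathcal I_1|\ge I$, and the second mode is symmetric. ∎

**Theorem 6** (rank). *Every $S$-fiber sparse matrix has rank at most $I-\sqrt{I^2-2IS+1}$. Conversely, if $S\le T\le I$ and $I(T-S)\le\binom T2$, some $S$-fiber sparse matrix has rank $T$. In particular, if $I\to\infty$ and $S/I\to\sigma\in(0,1/2)$, the largest rank is $(1-\sqrt{1-2\sigma}+o(1))I$.*

**Proof.** For a matrix of rank $r\ge1$, apply lemma 2 to the supports in equation 3.1. We have $\dim P,\dim Q\ge r$ and $\dim\ker L\ge1$. Therefore $I^2-(I-r)^2\le2IS-1$, which is the upper bound.

For the converse, choose cyclically sets $J_a\subset[I]$ of size $a-1$, for $a\le T$. Each position lies in at least $T-S$ of them. Take $\mathbf A,\mathbf B$ as in lemma 3 with $\alpha=T$, and impose

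$$(\mathbf X\mathbf B^T)_{aj}=(\mathbf A\mathbf X)_{ja}=0\qquad(a\le T,\ j\in J_a).$$

Every solution makes $\mathbf A\mathbf X\mathbf B^T$ $S$-fiber sparse.

For each $t\le T$, apply lemma 3 with $\alpha=t$, prescribing also one nonzero entry in row $t$. Padding with zeros gives a solution $\mathbf X^{(t)}$ supported in the leading $t\times t$ block. Row $t$ of $\mathbf X^{(t)}\mathbf B^T$ is nonzero and has $t-1$ zeros, so $x^{(t)}_{tt}\ne0$ by (G1).

The polynomial $\det\sum_t\lambda_t\mathbf X^{(t)}$ is affine in $\lambda_1$. Its coefficient is $x^{(1)}_{11}$ times the determinant of the trailing block, which has the same structure. By induction the polynomial is nonzero, so some solution has rank $T$. The asymptotic statement follows by solving the quadratic inequality for $T$. ∎

## 7 Conclusion

For generic dictionaries, block sparsity follows from the sparsity of the individual fibers. For $S\ge3$, the converse of proposition 3 of Caiafa and Cichocki (2013) holds without loss exactly when $I\ge S^2$. For fixed $N$, the number of atoms used remains proportional to $S$ at every ratio $S/I$ below $(3-\sqrt5)/2$. Above that ratio, given enough atoms, it can be proportional to the size of the whole array. For many modes, a block smaller than the array is guaranteed up to $S/I\sim(\ln N)/N$.

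Three questions remain open. The two constants in 5.2 do not coincide for fixed $N$ and $\sigma$. For matrices, the largest ratio that guarantees a block with fewer than $I$ atoms in each mode is shown only to lie between $1/3$ and $\sqrt2-1$. Finally, all our results concern exact sparsity, and we give no error bound for approximately sparse fibers.
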